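\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,array}
\usepackage{algorithm,algpseudocode}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\Et}{\mathbb E_t}
\newcommand{\Err}{\mathcal E}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks[1]

\title{Sharp Last-Iterate Bounds for Clipped SGD\\ and the Necessity of Linear Decay}
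\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine the worst-case last-iterate error of clipped stochastic gradient descent for arbitrary sequences of learning rates and clipping levels in the standard range. The noise has a bounded $p$-th moment with $1<p\le2$, and a causal adversary may replace $q$ gradients. For smooth convex objectives and for nonsmooth composite objectives, one formula gives the $(1-\delta)$-quantile of the error up to universal constants, with no logarithmic gap. The formula shows that linear decay is necessary when the clipping level is fixed: every schedule that keeps the optimal rate under one corrupted gradient lies below a linearly decreasing envelope. A threshold also appears without corruption. For learning rates proportional to $(T-t+1)^\gamma$ and small target errors, the cost of confidence in the iteration complexity is $\Theta(\log(1/\delta))$ if $\gamma\ge1$, but $\Theta(\delta^{-(1-\gamma)/(1+\gamma)})$ if $0<\gamma<1$. Finally, a decreasing clipping level removes this loss, and for $p<2$ it makes even a constant learning rate optimal.
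\end{abstract}

\section{Introduction}
We consider the convex problem
\begin{equation}
\min_{x\in\R^d}F(x):=f(x)+r(x),
\end{equation}
where the stochastic gradients of $f$ have only a bounded $p$-th central moment. Write $a=(p-1)/p$ and $\ell=\log(1/\delta)$. \citet{jiang2026} proved that clipped SGD with a fixed clipping level and a linearly decreasing learning rate has last-iterate statistical error $\sigma R((\ell+q)/T)^a$ under $q$ corrupted gradients, and that no algorithm improves this term. \citet{liu2026} also obtained high-probability last-iterate rates that are optimal in a known horizon $T$. For an unknown horizon, \citet{chezhegov2026} gave a slower guarantee, and \citet{peng2026} identified the optimal time-uniform exponent $2(p-1)/(3p-1)$.

These results concern particular schedules, or the best schedule in a class. They do not give the error of a prescribed schedule, and they leave open whether linear decay is required or only convenient. The finite-variance theory suggests that it is only convenient. The in-expectation bounds for general schedules \citep{zamani2023,defazio2023,liuzhou2024} give the optimal rate for every decay $(T-t+1)^\gamma$ with $\gamma>0$, and the known lower bounds separate the standard schedules only by logarithms \citep{harvey2019,kornowski2026}.

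This paper gives matching upper and lower bounds for each schedule, at each confidence level and each corruption budget. To our knowledge, this is the first such characterization for clipped SGD. We first treat smooth objectives and then nonsmooth composite objectives. We then show that every polynomial decay slower than linear loses a polynomial factor, and that the loss can be avoided by decreasing the clipping level. Table~\ref{tab:results} lists these consequences.

\begin{table}[t]
\centering\small
\caption{The last iterate reaches error $\eps$ on smooth objectives after $\Theta(\Gamma(\sigma R/\eps)^{1/a})$ steps with $\eta_t\propto(T-t+1)^\gamma$. Here $M=\sqrt{LR^2/\eps}$ and $\omega=(1-\gamma)/(1+\gamma)$.}\label{tab:results}
\begin{tabular}{@{}llll@{}}
\toprule
Setting & Clipping level & $\Gamma$ & Result\\
\midrule
$\gamma\ge1$ & fixed & $\ell+q$ & Theorem~\ref{thm:poly}\\[2pt]
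$0<\gamma<1$, with $q=0$ and $\delta\ge1/M$ & fixed & $\delta^{-\omega}$ & Theorem~\ref{thm:poly}\\[2pt]
$0<\gamma<1$, with $q\ge1$ or $\delta<1/M$ & fixed & $M^\omega(q+\ell/\log M)$ & Theorem~\ref{thm:poly}\\[2pt]
$0\le\gamma<1$, with $p(1-\gamma)<2$ & decreasing & $\ell+q$ & Theorem~\ref{thm:clipdecay}\\
\bottomrule
\end{tabular}
\end{table}

The upper bound has two main steps. The first is a pathwise inequality that bounds the final error by a quadratic functional of one scalar process. It uses a moving comparison point, an idea of \citet{zamani2023}, but our point moves only when the objective gap is small. The second step compares all moments of this functional with those of a Bernoulli quadratic form, in the spirit of the martingale inequalities of \citet{pinelis1994} and \citet{bentkus2004}. Truncating at the level of the quantile follows \citet{hitczenko2001}. The oracle model, the corruption model and the one-step inequality are those of \citet{jiang2026}.

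\section{Theoretical guarantee}\label{sec:smooth}
The iterate $x_t$ is $\F_{t-1}$-measurable, and $\Et=\E[\,\cdot\mid\F_{t-1}]$. We work under the following conditions.

\begin{assumption}\label{ass:convex}
The function $f:\R^d\to\R$ is convex and $r$ is proper, closed and convex. The sum $F$ attains its minimum $F^\star$ at a point $x^\star$, and $x_1\in\dom r$ satisfies $\norm{x_1-x^\star}\le R$ with $R>0$.
\end{assumption}

\begin{assumption}\label{ass:noise}
For some $1<p\le2$ and $\sigma>0$, the clean sample $g_t$ satisfies
\[
h_t:=\Et g_t\in\partial f(x_t),\qquad \Et\norm{g_t-h_t}^p\le\sigma^p .
\]
The algorithm receives a vector $\widetilde g_t$. Both $g_t$ and $\widetilde g_t$ are $\F_t$-measurable, and almost surely $\widetilde g_t\ne g_t$ for at most $q$ indices $t$.
\end{assumption}

\begin{assumption}[Smooth setting]\label{ass:smooth}
We have $r=0$, and $\nabla f$ is $L$-Lipschitz. The parameters satisfy $0<\eta_t\le1/(2L)$ and $\lambda_t\ge\sigma$.
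\end{assumption}

Let $\clip(g,\lambda)=\lambda g/\max\{\lambda,\norm g\}$ and $\prox_{\alpha r}(y)=\arg\min_z\{r(z)+\norm{z-y}^2/(2\alpha)\}$. The sequences in Algorithm~\ref{alg:clip} are deterministic. They need not be monotone, and they may depend on all problem parameters.

\begin{algorithm}[t]
\caption{Clipped SGD with a general schedule}\label{alg:clip}
\begin{algorithmic}[1]
\Require $x_1$, learning rates $\eta_1,\ldots,\eta_T$, clipping levels $\lambda_1,\ldots,\lambda_T$
\For{$t=1,\ldots,T$}
\State Receive $\widetilde g_t$ at $x_t$
\State Set $x_{t+1}=\prox_{\eta_tr}\bigl(x_t-\eta_t\clip(\widetilde g_t,\lambda_t)\bigr)$
\EndFor
\State \Return $x_{T+1}$
\end{algorithmic}
\end{algorithm}

Throughout, $0<\delta\le1/8$. The \emph{worst-case error} $\Err$ of a schedule is the infimum of all $\eps\ge0$ such that
\[
\Prob\{F(x_{T+1})-F^\star>\eps\}\le\delta
\]
for every dimension, objective, initial point, oracle and adversary satisfying the assumptions.

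In the smooth setting, put $S_{T+1}=1/L$ and $\Lambda=\min_t\lambda_t^2/L$. Define
\begin{equation}\label{eq:norm}
S_t=S_{T+1}+\sum_{j=t}^T\eta_j,\qquad
w_t=\frac{\eta_t}{\sqrt{S_t}},\qquad
\norm b_\eta^2=\sum_{i,j=1}^T\frac{\eta_i\eta_j\,b_ib_j}{\max\{S_i,S_j\}}\quad(b\in\R^T).
\end{equation}
Roughly, gradient errors of sizes $b_1,\ldots,b_T$ can raise the final objective by $\norm b_\eta^2$. The weight $w_t$ is the influence of step $t$ alone. The adversary contributes
\[
A_q=\max_{|\mathcal K|\le q}\norm{(\lambda_t\ind_{\{t\in\mathcal K\}})_t}_\eta .
\]
The noise acts like independent outliers. For $u>0$, let
\begin{equation}\label{eq:bernoulli}
\bar\lambda_t=\min\{\lambda_t,u/w_t\},\qquad
\rho_t=\min\{1,(\sigma/\bar\lambda_t)^p\},\qquad
Z_u=\norm{(\bar\lambda_tJ_t)_t}_\eta ,
\end{equation}
where the $J_t\sim\operatorname{Bernoulli}(\rho_t)$ are independent. Call $u$ \emph{admissible} if $\Prob\{Z_u\ge u\}\le\delta$, and set
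\[
N_\delta=\inf\{u>0:\ u\text{ is admissible}\}.
\]
This number depends only on the schedule and on $\sigma,p,\delta$ and $S_{T+1}$.

\begin{theorem}\label{thm:smooth}
There are universal constants $c,C>0$ such that, under Assumptions~\ref{ass:convex}--\ref{ass:smooth}, every schedule satisfies
\[
c\min\{U,\Lambda\}\le\min\{\Err,\Lambda\}\le C\min\{U,\Lambda\},
\qquad U=\frac{R^2}{S_1}+N_\delta^2+A_q^2 .
\]
\end{theorem}

The constants do not depend on $p$, $T$, $\delta$, $q$ or the schedule. If $\lambda_t\ge LR$, as in \citet{jiang2026}, then $\Lambda\ge LR^2$ exceeds the initial error. The theorem then determines $\Err$ whenever the method makes any guaranteed progress. A convenient consequence of the definitions, proved in Lemma~\ref{lem:bernoulli}, is
\begin{equation}\label{eq:explicit}
N_\delta+A_q\le2\sum_{t=1}^Tw_t\sigma^p\lambda_t^{1-p}+(\ell+q)\max_tw_t\lambda_t .
\end{equation}

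\section{Clipped SGD with proximal updates}\label{sec:composite}
For Lipschitz $f$, neither a cap on the error nor a bound on the learning rates is needed.

\begin{assumption}[Composite setting]\label{ass:lipschitz}
The function $f$ is $G$-Lipschitz. The parameters satisfy $\eta_t>0$ and $\lambda_t\ge\max\{\sigma,2G\}$.
\end{assumption}

In this setting we put $S_{T+1}=0$ and $\Lambda=\infty$, and keep the other definitions of Section~\ref{sec:smooth}.

\begin{theorem}\label{thm:composite}
There are universal constants $c,C>0$ such that, under Assumptions~\ref{ass:convex}, \ref{ass:noise} and \ref{ass:lipschitz}, every schedule satisfies
\[
cU\le\Err\le CU,\qquad
U=\frac{R^2}{S_1}+G^2\sum_{t=1}^Tw_t^2+N_\delta^2+A_q^2 .
\]
\end{theorem}

\section{Necessity of linear decay}\label{sec:linear}
\subsection{Arbitrary learning rates}
Define the imbalance of a schedule by
\[
\chi=\frac{T\max_tw_t}{\sqrt{S_1}} .
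\]
Linear decay has $\chi\le2$, so no step has much more than the average influence. The next theorem shows that imbalance reduces the effective number of samples from $T$ to $T/\chi$.

\begin{theorem}\label{thm:envelope}
In either setting, suppose that $\lambda_t=\lambda$ for all $t$ and that $\sum_t\eta_t\ge S_{T+1}$. If $q\ge1$ or $\delta<1/T$, then, for a universal $c>0$,
\begin{equation}\label{eq:chilower}
\Err\ge c\min\bigl\{\sigma R(\chi/T)^a,\ \Lambda\bigr\}.
\end{equation}
Moreover, with $\bar\eta=T^{-1}\sum_t\eta_t$, every $t$ satisfies
\begin{equation}\label{eq:envelope}
\eta_t\le2\bar\eta\left(\chi^2\,\frac{T-t+1}{T}+\chi\sqrt{\frac{S_{T+1}}{S_1}}\right).
\end{equation}
The ratio $S_{T+1}/S_1$ is zero in the composite setting and at most $16\Err/(LR^2)$ in the smooth setting.
\end{theorem}

Suppose that a family of schedules attains $\Err=O(\sigma RT^{-a})$ as $T\to\infty$ with one corrupted gradient. Since $\Lambda$ is bounded away from zero, \eqref{eq:chilower} forces $\chi=O(1)$. By \eqref{eq:envelope}, the learning rates then lie below a constant multiple of linear decay, up to a vanishing floor. This excludes schedules that end at a fixed fraction of their peak. It also excludes constant schedules whose cooldown occupies a vanishing fraction of the run. Without corruption, the optimal rate at $\delta=1/(2T)$ forces $\chi=O(\log T)$.

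\subsection{Polynomial decay}
In the smooth setting, let
\begin{equation}\label{eq:poly}
\eta_t=\eta\left(\frac{T-t+1}{T}\right)^\gamma .
\end{equation}
Let $T_\gamma(\eps)$ be the least $T$ for which some $\eta\le1/(2L)$ and some fixed $\lambda\ge\sigma$ give $\Err\le\eps$. Put $M=\sqrt{LR^2/\eps}$, $\omega=(1-\gamma)/(1+\gamma)$ and
\begin{equation}\label{eq:Gamma}
\Gamma_\gamma=\begin{cases}
\ell+q,&\gamma\ge1,\\
\delta^{-\omega},&\gamma<1,\ q=0\text{ and }\delta\ge1/M,\\
M^\omega\,(q+\ell/\log M),&\text{otherwise.}
\end{cases}
\end{equation}

\begin{theorem}\label{thm:poly}
Let $\gamma>0$. There are constants $c_0,c,C>0$, depending only on $p$ and $\gamma$, such that for all $q\ge0$, $\delta\le1/8$ and $0<\eps\le c_0\min\{LR^2,\sigma^2/L\}$,
\[
c\,\Gamma_\gamma\left(\frac{\sigma R}{\eps}\right)^{p/(p-1)}
\le T_\gamma(\eps)\le
C\,\Gamma_\gamma\left(\frac{\sigma R}{\eps}\right)^{p/(p-1)} .
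\]
The lower bound also holds for $\gamma=0$.
\end{theorem}

Thus a fixed clipping level does not by itself give the last iterate the optimal logarithmic dependence on $1/\delta$. Within the family \eqref{eq:poly}, it does so exactly when $\gamma\ge1$. For example, take $p=2$ and $\gamma=1/2$. The cost of confidence is then $\delta^{-1/3}$, and one corrupted gradient slows the best rate from $T^{-1/2}$ to $T^{-6/13}$. For $\gamma=0$ and $q=1$, the lower bound has the exponent $2(p-1)/(3p-1)$ that \citet{peng2026} found for time-uniform guarantees.

\subsection{Decreasing clipping levels}
An outlier at step $t$ has influence $w_t\lambda_t$. The clipping level can therefore compensate for a slow decay of the learning rate.

\begin{theorem}\label{thm:clipdecay}
In the smooth setting, let $0\le\gamma<1$ and $p(1-\gamma)<2$. There are constants $c_0,C_1,C_2>0$, depending only on $p$ and $\gamma$, with the following property. If $0<\eps\le c_0\min\{LR^2,\sigma^2/L\}$ and $T\ge C_2(\ell+q)(\sigma R/\eps)^{p/(p-1)}$, then the learning rates \eqref{eq:poly} with
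\[
\eta=\frac{C_1R^2}{\eps T},\qquad
\lambda_t=\sigma\max\left\{1,\ \Bigl(\frac{T}{\ell+q}\Bigr)^{1/p}\Bigl(\frac{T-t+1}{T}\Bigr)^{(1-\gamma)/2}\right\}
\]
give $\Err\le\eps$.
\end{theorem}

This matches the oracle lower bounds of \citet[Propositions~1 and~3]{jiang2026}. For $p<2$, the theorem allows $\gamma=0$: a constant learning rate with square-root decay of the clipping level is optimal.

\section{Lower bounds for a given schedule}\label{sec:lower}
The following propositions hold in both settings with a universal $c>0$. Except for the term in $G$, the hard objectives are diagonal quadratics. The adversary chooses its times in advance. The noise is additive and independent across steps, with a law that may depend on $t$, as Assumption~\ref{ass:noise} allows. Products of sequences are taken entrywise.

\begin{proposition}[Exact clean gradients]\label{prop:det}
We have $\Err\ge R^2/(16S_1)$ and $\Err\ge c\min\{A_q^2,\Lambda\}$. In the composite setting, also $\Err\ge G^2\sum_tw_t^2/16$.
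\end{proposition}

\begin{proposition}[Rare large samples]\label{prop:spike}
Let $0\le y_t\le\lambda_t$ and $\varrho_t\in[0,1]$ satisfy $\varrho_ty_t^p\le\sigma^p$, and let $J_t\sim\operatorname{Bernoulli}(\varrho_t)$ be independent. If $u>0$, $\Prob\{\norm{yJ}_\eta\ge u\}>\delta$ and $\norm{y\varrho}_\eta\le u/50$, then $\Err\ge c\min\{u^2,\Lambda\}$.
\end{proposition}

\begin{proposition}[Clipping bias]\label{prop:bias}
Let $B=\norm{(\sigma^p\lambda_t^{1-p})_t}_\eta$. Then $\Err\ge c\min\{B^2,\Lambda\}$.
\end{proposition}

\begin{proposition}[Inadmissible levels]\label{prop:level}
If $u>0$ is not admissible, then $\Err\ge c\min\{u^2,\Lambda\}$.
\end{proposition}

\clearpage
\appendix
\section{Useful lemmas}\label{app:tools}
We treat the two settings together, with the convention $G=0$ in the smooth setting. Write $\theta_t=\eta_t/S_t$, so that $1-\theta_t=S_{t+1}/S_t$.

\subsection{The schedule norm and the Bernoulli model}
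For a real sequence $\pi=(\pi_1,\ldots,\pi_T)$ and $1\le t\le T$, define the seminorm
\[
[\pi]_t=\Bigl(\sum_{j<t}\eta_j\pi_j^2+S_t\pi_t^2\Bigr)^{1/2}.
\]
In $[\pi]_T^2$, the weights of the indices $j,\ldots,T$ add up to $S_j$. Hence $[\pi]_t=[(\pi_{j\wedge t})_j]_T$, and $[\pi]_t\le[\pi]_T$ if $\pi$ is nonnegative and nondecreasing. For the same reason,
\begin{equation}\label{eq:identity}
\Bigl[\Bigl(\sum_{j\le t}\theta_jb_j\Bigr)_t\Bigr]_T^2
=\sum_{i,j}\theta_i\theta_jb_ib_j\min\{S_i,S_j\}=\norm b_\eta^2,
\qquad
\Bigl[\Bigl(\bigl(\textstyle\sum_{j\le t}\theta_j^2\bigr)^{1/2}\Bigr)_t\Bigr]_T^2=\sum_jw_j^2 .
\end{equation}
In particular, $\norm\cdot_\eta$ is a norm. Its kernel is positive entrywise, so $\norm b_\eta\le\norm{b'}_\eta$ whenever $|b_t|\le b_t'$ for all $t$. For $b\ge0$, it follows that
\begin{equation}\label{eq:sandwich}
\max_tw_tb_t\le\norm b_\eta\le\sum_tw_tb_t .
\end{equation}

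\begin{lemma}\label{lem:bernoulli}
Inequality \eqref{eq:explicit} holds. Moreover, let $u$ be admissible, $\mathcal A_u=\{t:w_t\lambda_t\ge u\}$ and $k=\lfloor\ell/2\rfloor\ge1$. Then
\[
\sum_{t\in\mathcal A_u}\rho_t\le2\delta,\qquad
\rho_t=(\sigma/\bar\lambda_t)^p\ \text{ for all }t,\qquad
\E Z_u^{2k}\le(6u)^{2k}.
\]
\end{lemma}
\begin{proof}
Let $m=\max_tw_t\lambda_t$, $\beta=\sum_tw_t\sigma^p\lambda_t^{1-p}$ and $u'=2\beta+\ell m$. At the level $u'\ge m$ we have $\bar\lambda_t=\lambda_t$. By \eqref{eq:sandwich} and $e^x-1\le2x$ on $[0,1]$, we get $\E e^{Z_{u'}/m}\le e^{2\beta/m}$. Markov's inequality shows that $u'$ is admissible. Since $A_q\le qm$, this proves \eqref{eq:explicit}.

Now let $u$ be admissible. If $J_t=1$ for some $t\in\mathcal A_u$, then $Z_u\ge w_t\bar\lambda_t=u$. Therefore
\[
1-\delta\le\prod_{t\in\mathcal A_u}(1-\rho_t)\le\exp\Bigl(-\sum_{t\in\mathcal A_u}\rho_t\Bigr),
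\]
which gives the first claim. The second follows because $\rho_t<1$ on $\mathcal A_u$, while $\bar\lambda_t=\lambda_t\ge\sigma$ elsewhere.

For the third claim we use the renewal argument of \citet{hoffmann1974}. Scan the sequence $\bar\lambda J$ from left to right. Close the current segment as soon as the restriction of $\bar\lambda J$ to it has norm at least $u$. Let $\nu$ be the number of closed segments. Given the end of a segment, the later variables are independent of the past. By monotonicity of the norm, another segment closes with probability at most $\delta$. Thus $\Prob\{\nu\ge j\}\le\delta^j$.

Each single entry has norm at most $u$, so each closed segment has norm at most $2u$. Hence $Z_u\le(2\nu+1)u\le4ue^{\nu/2}$. Since $\delta e^k\le\sqrt\delta\le1/2$,
\[
\E Z_u^{2k}\le(4u)^{2k}\sum_{j\ge0}(\delta e^k)^j\le2(4u)^{2k}\le(6u)^{2k}.\qedhere
\]
\end{proof}

\subsection{Clipping error}
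In the smooth setting, the true gradient may exceed the clipping level. We account for this through a predictable factor in the learning rate. Let $\phi_t(g)=\lambda_t/\max\{\lambda_t,\norm g\}$. Set $\kappa_t=\Et\phi_t(g_t)$ in the smooth setting and $\kappa_t=1$ in the composite setting. Define
\begin{equation}\label{eq:error}
e_t=\clip(\widetilde g_t,\lambda_t)-\kappa_th_t,\qquad
b_t=\Et\clip(g_t,\lambda_t)-\kappa_th_t .
\end{equation}

\begin{lemma}\label{lem:clip}
In both settings, $\norm{b_t}\le2\sigma^p\lambda_t^{1-p}$ and $\phi_t(h_t)/2\le\kappa_t\le1$.
\end{lemma}
\begin{proof}
In the composite setting, $\norm{h_t}\le\lambda_t/2$. As in \citet[Lemma~6]{jiang2026},
\[
\norm{b_t}\le\Et(\norm{g_t}-\lambda_t)_+
\le\Et\bigl[\norm{g_t-h_t}\ind_{\{\norm{g_t-h_t}>\lambda_t/2\}}\bigr]
\le2\sigma^p\lambda_t^{1-p}.
\]
In the smooth setting, unbiasedness gives $b_t=\Et[(\phi_t(g_t)-\phi_t(h_t))(g_t-h_t)]$. The function $\phi_t$ is $(1/\lambda_t)$-Lipschitz with values in $(0,1]$. Hence $|\phi_t(g_t)-\phi_t(h_t)|\le(\norm{g_t-h_t}/\lambda_t)^{p-1}$, and $\norm{b_t}\le\sigma^p\lambda_t^{1-p}$. Finally, Jensen's inequality and $\sigma\le\lambda_t$ give
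\[
\kappa_t\ge\frac{\lambda_t}{\max\{\lambda_t,\norm{h_t}\}+\sigma}\ge\frac{\phi_t(h_t)}2.\qedhere
\]
\end{proof}

\subsection{A pathwise inequality for the last iterate}
The next lemma restates \citet[Lemma~2]{jiang2026}. We include its short proof.

\begin{lemma}\label{lem:step}
For every $z\in\dom r$,
\[
\norm{x_{t+1}-z}^2+2\kappa_t\eta_t\bigl(F(x_{t+1})-F(z)\bigr)
\le\norm{x_t-z-\eta_te_t}^2+\eta_t^2\norm{e_t}^2+8\eta_t^2G^2 .
\]
\end{lemma}
\begin{proof}
Put $\alpha=\kappa_t\eta_t$ and $D=\norm{x_{t+1}-x_t}$. Since $r=0$ or $\kappa_t=1$, we have $x_{t+1}=\prox_{\alpha r}(x_t-\alpha h_t-\eta_te_t)$. Its optimality condition yields
\[
2\alpha\bigl(r(x_{t+1})-r(z)\bigr)+2\ip{\alpha h_t+\eta_te_t}{x_{t+1}-z}
\le\norm{x_t-z}^2-\norm{x_{t+1}-z}^2-D^2 .
\]
The quantity $f(x_{t+1})-f(z)-\ip{h_t}{x_{t+1}-z}$ is at most $LD^2/2$ in the smooth setting and at most $2GD$ in the composite setting. After multiplication by $2\alpha$, both bounds are at most $D^2/2+8\eta_t^2G^2$. Also,
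\[
-2\eta_t\ip{e_t}{x_{t+1}-z}\le-2\eta_t\ip{e_t}{x_t-z}+2\eta_t^2\norm{e_t}^2+D^2/2 .
\]
Adding the three inequalities proves the claim.
\end{proof}

We now construct adapted comparison points $z_t\in\dom r$. Set $z_0=x^\star$ and $\pi_0=R/S_1$. For $t\ge1$, let
\begin{equation}\label{eq:pi}
v_t=\frac{x_t-z_{t-1}}{S_t},\qquad
\pi_t=\Bigl(\norm{v_t-\theta_te_t}^2+\theta_t^2\norm{e_t}^2+8\theta_t^2G^2\Bigr)^{1/2},\qquad
\Delta_t=F(x_{t+1})-F(z_{t-1}),
\end{equation}
and
\[
z_t=\begin{cases}
x_{t+1},&\Delta_t\le0,\\
(1-\theta_t)z_{t-1}+\theta_tx_{t+1},&0<\kappa_t\Delta_t\le S_t\pi_t^2,\\
z_{t-1},&\kappa_t\Delta_t>S_t\pi_t^2 .
\end{cases}
\]

\begin{lemma}\label{lem:path}
On every sample path, $\norm{v_t}\le\pi_{t-1}$ for $1\le t\le T$. If $\max_t[\pi]_t^2\le\Lambda/16$, then
\[
F(x_{T+1})-F^\star\le4[\pi]_T^2 .
\]
\end{lemma}
\begin{proof}
Lemma~\ref{lem:step} with $z=z_{t-1}$ reads
\[
\norm{x_{t+1}-z_{t-1}}^2+2\kappa_t\eta_t\Delta_t\le S_t^2\pi_t^2 .
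\]
We claim that
\begin{equation}\label{eq:radius}
\norm{x_{t+1}-z_t}\le S_{t+1}\pi_t,\qquad 0\le t\le T.
\end{equation}
This holds for $t=0$, and in the first case of the definition of $z_t$. In the second case, $\norm{x_{t+1}-z_t}\le(1-\theta_t)S_t\pi_t=S_{t+1}\pi_t$. In the third case,
\[
\norm{x_{t+1}-z_t}^2\le(S_t^2-2\eta_tS_t)\pi_t^2\le S_{t+1}^2\pi_t^2 .
\]
This proves \eqref{eq:radius}, and hence $\norm{v_t}\le\pi_{t-1}$.

Next we show by induction that
\begin{equation}\label{eq:anchor}
F(z_t)-F^\star\le2\sum_{j\le t}\eta_j\pi_j^2 .
\end{equation}
In the first and third cases, $F(z_t)\le F(z_{t-1})$. In the second case, convexity gives $F(z_t)-F(z_{t-1})\le\theta_t\Delta_t\le\eta_t\pi_t^2/\kappa_t$. It suffices to show that $\kappa_t\ge1/2$ in this case. By Lemma~\ref{lem:clip}, this can fail only in the smooth setting with $\norm{h_t}>\lambda_t$. The step has length at most $\eta_t\lambda_t\le\lambda_t/(2L)$, so we would then have $\norm{\nabla f(x_{t+1})}\ge\norm{h_t}/2$. Using $\norm{\nabla f}^2\le2L(f-F^\star)$ and the induction hypothesis,
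\[
\frac{\norm{h_t}^2}{8L}\le f(x_{t+1})-F^\star
\le2\sum_{j<t}\eta_j\pi_j^2+\frac{S_t\pi_t^2}{\kappa_t}
\le\frac{2\norm{h_t}}{\lambda_t}[\pi]_t^2 .
\]
This gives $[\pi]_t^2>\lambda_t^2/(16L)\ge\Lambda/16$, a contradiction. Thus \eqref{eq:anchor} holds.

In the composite setting, \eqref{eq:radius} gives $z_T=x_{T+1}$, and we are done. In the smooth setting,
\begin{align*}
f(x_{T+1})-F^\star
&\le f(z_T)-F^\star+\frac{\norm{\nabla f(z_T)}^2}{2L}+L\norm{x_{T+1}-z_T}^2\\
&\le2\bigl(f(z_T)-F^\star\bigr)+S_{T+1}\pi_T^2\le4[\pi]_T^2 .\qedhere
\end{align*}
\end{proof}

\subsection{A moment comparison}
\begin{lemma}\label{lem:moment}
Let $y_t>0$ and $\rho_t\in[0,1]$ be deterministic. In a Euclidean space, let $m_0=0$ and $m_t=\norm{V_t+X_t}$. Suppose that $V_t$ is $\F_{t-1}$-measurable, $X_t$ is $\F_t$-measurable, and
\[
\norm{V_t}\le m_{t-1},\qquad\Et X_t=0,\qquad
\norm{X_t}\le\theta_ty_t,\qquad\Et\norm{X_t}^2\le\rho_t\theta_t^2y_t^2 .
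\]
Let $J_t\sim\operatorname{Bernoulli}(\rho_t)$ be independent. Then, for every integer $k\ge1$ and every $v>0$,
\[
\Prob\bigl\{\max_t[m]_t>v\bigr\}\le(\sqrt2/v)^{2k}\,\E\norm{yJ}_\eta^{2k}.
\]
\end{lemma}
\begin{proof}
Put $c_t=\theta_ty_t$ and $\widehat X_t=\sqrt2c_ts_tJ_t$, where the $s_t$ are independent uniform signs. For even $n\ge0$, let
\[
\psi_{t,n}(x)=\E(x+\widehat X_t)^n
=x^n+\rho_t\sum_{i\ge2\text{ even}}\binom ni x^{n-i}(\sqrt2c_t)^i .
\]
This is a polynomial in $x^2$ with nonnegative coefficients.

For even $n\ge2$, the Hessian of $\norm\cdot^n$ has norm at most $n(n-1)\norm\cdot^{n-2}$. Write $x=m_{t-1}$. Taylor's formula and $\Et X_t=0$ give
\begin{align*}
\Et m_t^n
&\le x^n+\rho_tc_t^2\int_0^1(1-s)\,n(n-1)(x+sc_t)^{n-2}\,ds\\
&=x^n+\rho_t\bigl((x+c_t)^n-x^n-nx^{n-1}c_t\bigr)\\
&\le x^n+\rho_t\bigl((x+c_t)^n+(x-c_t)^n-2x^n\bigr)\le\psi_{t,n}(x).
\end{align*}
The last line uses convexity of $x\mapsto x^n$, and then $2\le(\sqrt2)^i$ for $i\ge2$.

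Let $\tau$ be the first $t$ with $[m]_t>v$, or $T$ if there is none, and put $m_t'=m_{t\wedge\tau}$. Since $x^n\le\psi_{t,n}(x)$, the stopped process also satisfies $\Et(m_t')^n\le\psi_{t,n}(m_{t-1}')$. The random walk $\widehat m_t=\sum_{j\le t}\widehat X_j$ satisfies this relation with equality.

It follows by induction on $t$ that
\[
\E P\bigl((m_1')^2,\ldots,(m_t')^2\bigr)\le\E P\bigl(\widehat m_1^2,\ldots,\widehat m_t^2\bigr)
\]
for every polynomial $P$ with nonnegative coefficients. Indeed, conditioning on the past replaces the $n$-th power of the last variable by $\psi_{t,n}$ of the preceding one. This is an upper bound on the left and an identity on the right, and the resulting polynomial again has nonnegative coefficients.

Apply this to $[\,\cdot\,]_T^{2k}$. By \eqref{eq:identity} and monotonicity of the norm,
\[
\E[m]_\tau^{2k}=\E[m']_T^{2k}\le\E[\widehat m]_T^{2k}
=2^k\,\E\norm{(s_ty_tJ_t)_t}_\eta^{2k}\le2^k\,\E\norm{yJ}_\eta^{2k}.
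\]
Markov's inequality completes the proof.
\end{proof}

\section{Proofs of Theorems~\ref{thm:smooth} and \ref{thm:composite}}\label{app:main}
Every $u<N_\delta$ is inadmissible. The lower bounds therefore follow from Propositions~\ref{prop:det} and \ref{prop:level}. For the upper bounds, fix an admissible $u$ and use the notation \eqref{eq:bernoulli}.

\subsection{Splitting the error}
Define
\[
Y_t=\clip(g_t,\lambda_t)-\clip(h_t,\lambda_t),\quad
Y_t'=Y_t\ind_{\{\norm{Y_t}\le4\bar\lambda_t\}},\quad
\xi_t=Y_t'-\Et Y_t',\quad d_t=e_t-\xi_t .
\]
Clipping is a projection, so $\norm{Y_t}\le\min\{\norm{g_t-h_t},2\lambda_t\}$. Lemma~\ref{lem:bernoulli} gives $\sigma^p=\rho_t\bar\lambda_t^p$. Hence
\begin{equation}\label{eq:xi}
\norm{\xi_t}\le8\bar\lambda_t,\qquad
\Et\norm{\xi_t}^2\le(4\bar\lambda_t)^{2-p}\sigma^p\le4\rho_t\bar\lambda_t^2,\qquad
\Et\norm{Y_t-Y_t'}\le\rho_t\bar\lambda_t .
\end{equation}
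Let $E_1$ be the event that $Y_t=Y_t'$ for all $t$. Equality is automatic for $t\notin\mathcal A_u$. By Markov's inequality and Lemma~\ref{lem:bernoulli},
\[
\Prob(E_1^c)\le\sum_{t\in\mathcal A_u}4^{-p}\rho_t\le\delta/2 .
\]
On $E_1$, definition \eqref{eq:error} gives
\[
d_t=\bigl(\clip(\widetilde g_t,\lambda_t)-\clip(g_t,\lambda_t)\bigr)+b_t-\Et(Y_t-Y_t').
\]
By Lemma~\ref{lem:clip} and \eqref{eq:xi}, $\norm{d_t}\le2\lambda_t\ind_{\{\widetilde g_t\ne g_t\}}+3\rho_t\bar\lambda_t$. Jensen's inequality gives $\norm{\bar\lambda\rho}_\eta\le\E Z_u\le6u$. Consequently, on $E_1$,
\begin{equation}\label{eq:drift}
\norm{(\norm{d_t})_t}_\eta\le2A_q+18u .
\end{equation}

\subsection{The centered part}
Set $m_0=0$. Let $v_t'$ be the projection of $v_t$ onto the ball of radius $m_{t-1}$ about the origin, and let
\[
m_t=\norm{(v_t'-\theta_t\xi_t,\ \theta_t\xi_t)},
\]
where the norm is taken in $\R^{2d}$. By \eqref{eq:xi}, Lemma~\ref{lem:moment} applies with $V_t=(v_t',0)$, $X_t=\theta_t(-\xi_t,\xi_t)$ and $y_t=8\sqrt2\,\bar\lambda_t$. Let $E_2=\{\max_t[m]_t\le1440u\}$, and take $k=\lfloor\ell/2\rfloor\ge\ell/4$. Lemma~\ref{lem:bernoulli} gives
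\[
\Prob(E_2^c)\le\left(\frac{16\cdot6u}{1440u}\right)^{2k}=15^{-2k}\le15^{-\ell/2}\le\delta^{4/3}\le\delta/2 .
\]

\subsection{Bounding the last iterate}
By \eqref{eq:pi}, $\pi_t$ is the norm in $\R^{2d+1}$ of
\[
(v_t'-\theta_t\xi_t,\ \theta_t\xi_t,\ 0)+(v_t-v_t',\ 0,\ \sqrt8\theta_tG)+\theta_t(-d_t,\ d_t,\ 0).
\]
Put $\pi_t'=(\pi_t-m_t)_+$. Lemma~\ref{lem:path} gives $\norm{v_t-v_t'}\le\pi_{t-1}'$, and so
\[
\pi_t'\le\sqrt{(\pi_{t-1}')^2+8\theta_t^2G^2}+\sqrt2\,\theta_t\norm{d_t}.
\]
For nonnegative $x,y,z$, we have $\sqrt{(x+y)^2+z^2}\le x+\sqrt{y^2+z^2}$. Induction therefore yields
\[
\pi_t\le m_t+\frac R{S_1}+G\Bigl(8\sum_{j\le t}\theta_j^2\Bigr)^{1/2}+\sqrt2\sum_{j\le t}\theta_j\norm{d_j}.
\]
The last three terms are nondecreasing in $t$. On $E_1\cap E_2$, \eqref{eq:identity} and \eqref{eq:drift} give
\[
\max_t[\pi]_t\le W:=\frac R{\sqrt{S_1}}+3G\Bigl(\sum_tw_t^2\Bigr)^{1/2}+3A_q+1500u .
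\]
This event has probability at least $1-\delta$. If $16W^2\le\Lambda$, Lemma~\ref{lem:path} gives $\Err\le4W^2$. Otherwise $\Lambda<16W^2$. In both cases, $\min\{\Err,\Lambda\}\le16W^2$. Taking the infimum over admissible $u$ proves both upper bounds.\hfill$\square$

\section{Proof of Theorem~\ref{thm:envelope}}
The hypothesis gives $\sum_t\eta_t\ge S_1/2$. Therefore
\begin{equation}\label{eq:ones}
\norm{(1,\ldots,1)}_\eta\ge\frac{\sum_t\eta_t}{\sqrt{S_1}}\ge\frac{\sqrt{S_1}}2,
\qquad B\ge\frac12\sigma^p\lambda^{1-p}\sqrt{S_1}.
\end{equation}
By \eqref{eq:sandwich}, also $\chi\ge1/2$. Set
\[
\lambda_0=\sigma\Bigl(\frac T{2\chi}\Bigr)^{1/p},\qquad
u=\lambda_0\max_tw_t=\frac\sigma2\Bigl(\frac{2\chi}T\Bigr)^a\sqrt{S_1}.
\]
If $\lambda\le\lambda_0$, then $B\ge u$ by \eqref{eq:ones}. If $\lambda>\lambda_0$ and $q\ge1$, then $A_q\ge u$. If $\lambda>\lambda_0$ and $\delta<1/T$, take an index $t$ maximizing $w_t$. It has $w_t\bar\lambda_t=u$ and $\rho_t=\min\{1,2\chi/T\}>\delta$, so $u$ is not admissible.

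In each case, Section~\ref{sec:lower} gives $\Err\ge c\min\{u^2,\Lambda\}$ and $\Err\ge R^2/(16S_1)$. Since $R^2/S_1+u^2\ge\sigma R(2\chi/T)^a$, this proves \eqref{eq:chilower}.

Next, $\sqrt{S_t}-\sqrt{S_{t+1}}\le w_t\le\chi\sqrt{S_1}/T$. Summing from $t$ to $T$ gives
\[
\eta_t=w_t\sqrt{S_t}\le\frac{\chi\sqrt{S_1}}T\left(\sqrt{S_{T+1}}+\chi\sqrt{S_1}\,\frac{T-t+1}T\right).
\]
This implies \eqref{eq:envelope}, because $S_1/T\le2\bar\eta$. The bound on $S_{T+1}/S_1$ restates $\Err\ge R^2/(16S_1)$.\hfill$\square$

\section{Proofs of Theorems~\ref{thm:poly} and \ref{thm:clipdecay}}
In this section, $c$, $C$ and the constants implicit in $\asymp$ depend only on $p$ and $\gamma$. The constant $c_0\le1/64$ is chosen last. We count steps from the end: $n=T-t+1$, and the subscript $(n)$ refers to step $t$. Put $H=\eta T$, $\vartheta=(1-\gamma)/2$ and $T_0=(\sigma R/\eps)^{1/a}$. The condition on $\eps$ implies $\eps\le\sigma R$ and
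\begin{equation}\label{eq:regime}
M\ge8,\qquad T_0\ge(\sigma R/\eps)^2\ge M^2/c_0 .
\end{equation}
Since $\sum_{i\le n}i^\gamma\asymp n^{1+\gamma}$,
\begin{equation}\label{eq:weights}
S_{(n)}\asymp\frac1L+H\Bigl(\frac nT\Bigr)^{1+\gamma},\qquad
w_{(n)}\asymp\frac{\sqrt H}T\cdot\frac{(n/T)^\gamma}{\sqrt{(LH)^{-1}+(n/T)^{1+\gamma}}}.
\end{equation}

To treat the three cases of \eqref{eq:Gamma} together, let $M_*$ equal $8$, $1/\delta$ and $M$, respectively. In the first case, redefine $\omega=0$. Set $j=q+\ell/\log M_*$. Then
\[
8\le M_*\le M,\qquad j\ge1,\qquad\Gamma_\gamma\asymp jM_*^\omega,\qquad
\delta\le1/M_*\ \text{ if }q=0 .
\]
For $\gamma<1$ we have $\Gamma_\gamma=jM_*^\omega$, $(1+\omega)(1+\gamma)=2$ and $(1+\omega)\vartheta=\omega$.

\subsection{Upper bounds}
Let $\Gamma=\Gamma_\gamma$ for Theorem~\ref{thm:poly}, and $\Gamma=\ell+q$ for Theorem~\ref{thm:clipdecay}. Take $H=C_1R^2/\eps$, with $C_1$ so large that the term $R^2/S_1$ contributes at most $\eps/2$ to the upper bound of Theorem~\ref{thm:smooth}. Let $T\ge C_2\Gamma T_0$. By \eqref{eq:regime}, $\eta\le1/(2L)$ for large $C_2$. It suffices to prove
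\begin{equation}\label{eq:goal}
N_\delta+A_q\le C\sigma\sqrt H\,(\Gamma/T)^a
\end{equation}
with $C$ independent of $C_2$. Indeed, the right side is at most $CC_2^{-a}\sqrt{C_1\eps}$. For large $C_2$, Theorem~\ref{thm:smooth} then gives $\min\{\Err,\Lambda\}\le\eps$, while $\Lambda\ge\sigma^2/L>\eps$.

\paragraph{Fixed clipping level, $\gamma\ge1$.}
Here $w_{(n)}\le C\sqrt H/T$. With $\lambda=\sigma(T/\Gamma)^{1/p}$, inequality \eqref{eq:goal} follows from \eqref{eq:explicit}.

\medskip
For $0\le\gamma<1$, apply \eqref{eq:weights} separately for $n/T\le M^{-1-\omega}$ and for $n/T>M^{-1-\omega}$. Since $LH=C_1M^2$, we obtain
\begin{equation}\label{eq:wbound}
w_{(n)}\le C\frac{\sqrt H}T\min\bigl\{(T/n)^\vartheta,M^\omega\bigr\}.
\end{equation}

\paragraph{Decreasing clipping levels.}
Use the levels of Theorem~\ref{thm:clipdecay}. By \eqref{eq:regime}, $(T/\Gamma)^{1/p}\ge M\ge M^\omega$. Hence \eqref{eq:wbound} gives $\Gamma\max_tw_t\lambda_t\le C\sigma\sqrt H(\Gamma/T)^a$. Since $p\vartheta<1$,
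\[
\sum_tw_t\sigma^p\lambda_t^{1-p}
\le C\sigma\sqrt H\Bigl(\frac\Gamma T\Bigr)^a\,\frac1T\sum_{n=1}^T\Bigl(\frac Tn\Bigr)^{p\vartheta}
\le C\sigma\sqrt H\Bigl(\frac\Gamma T\Bigr)^a .
\]
Now \eqref{eq:explicit} gives \eqref{eq:goal}, which proves Theorem~\ref{thm:clipdecay}.

\paragraph{Fixed clipping level, $0<\gamma<1$.}
Take $\lambda=\sigma(T/\Gamma)^{1/p}$. Put $\rho=\Gamma/T$ and $n_*=TM_*^{-1-\omega}$, so that $\rho n_*=j/M_*$. By \eqref{eq:wbound}, a suitable $u_0=C\sigma\sqrt H(\Gamma/T)^a$ satisfies
\begin{equation}\label{eq:mbound}
\lambda w_{(n)}\le\frac{u_0}j\min\bigl\{(n_*/n)^\vartheta,(M/M_*)^\omega\bigr\},\qquad
\sum_n\rho\lambda w_{(n)}\le2u_0 .
\end{equation}
If $q\ge1$, then $M_*=M$, and so $A_q\le qu_0/j\le u_0$. It remains to show that $u=Ku_0$ is admissible for a large constant $K\ge2$.

Call $n$ exceptional if $\lambda w_{(n)}>2u_0/j$. This requires $M_*<M$, hence $j=1$ and $\rho n_*=\delta$. It also requires $n<n_*/4$, because $\vartheta\le1/2$. The probabilities in \eqref{eq:bernoulli} satisfy $\rho_{(n)}\le\rho\,(1+(\lambda w_{(n)}/u)^p)$. Since $p\vartheta<1$, the probability that $J_{(n)}=1$ for some exceptional $n$ is at most
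\[
\sum_{n<n_*/4}\rho\Bigl(1+K^{-p}(n_*/n)^{p\vartheta}\Bigr)
\le\delta\Bigl(\frac14+\frac1{K(1-p\vartheta)}\Bigr)\le\frac\delta2
\]
for large $K$.

The other indices have $\bar\lambda_{(n)}=\lambda$ and $\rho_{(n)}=\rho$. Let $X$ be the sum of $\lambda w_{(n)}J_{(n)}$ over them, and put $s=j\log M_*/(4u_0)$. Then
\[
\log\E e^{sX}\le\sum_{n\text{ not exceptional}}\rho\bigl(e^{s\lambda w_{(n)}}-1\bigr).
\]
By \eqref{eq:mbound}, the terms with $s\lambda w_{(n)}\le1$ contribute at most $4su_0=j\log M_*$. The remaining terms have $n\le n_*(\log M_*)^{1/\vartheta}$ and $e^{s\lambda w_{(n)}}\le\sqrt{M_*}$. They contribute at most $j(\log M_*)^{1/\vartheta}/\sqrt{M_*}\le Cj$. Since $j\log M_*\ge\ell$, a large $K$ gives
\[
\Prob\{X\ge u\}\le\exp\bigl(-(K/4-C)\,j\log M_*\bigr)\le\delta/2 .
\]
By \eqref{eq:sandwich}, $\Prob\{Z_u\ge u\}\le\delta$. This proves \eqref{eq:goal}.

\subsection{The lower bound}
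Let $\gamma\ge0$, and suppose that $T$, $\eta$ and $\lambda$ give $\Err\le\eps$. Since $\eps\le c_0\Lambda$ with $c_0$ small, Section~\ref{sec:lower} shows that $B,A_q\le C\sqrt\eps$. It also shows that $u=C_3\sqrt\eps$ is admissible for a constant $C_3$, and that $S_1\ge R^2/(16\eps)\ge2/L$. Consequently,
\[
H\ge\sum_t\eta_t\ge\frac{S_1}2\ge\frac{R^2}{32\eps},\qquad T\ge2LH\ge\frac{M^2}{16}.
\]
By \eqref{eq:ones}, $\sigma^p\lambda^{1-p}\le C_4\eps/R$ for a constant $C_4$. Define $\lambda_0\le\lambda$ by $\sigma^p\lambda_0^{1-p}=C_4\eps/R$, and put
\[
\rho_0=(\sigma/\lambda_0)^p\asymp1/T_0,\qquad k=\rho_0TM_*^{-\omega}.
\]
For small $c_0$ we have $\rho_0\le1$. The theorem follows once we show that $k\ge cj$.

Let $n_1=\lceil TM_*^{-1-\omega}\rceil\asymp TM_*^{-1-\omega}$, and consider the window $\mathcal W=\{n:n_1\le n<2n_1\}\subseteq\{1,\ldots,T\}$. On $\mathcal W$ we have $(n/T)^{1+\gamma}\ge cM^{-2}\ge c/(LH)$. By \eqref{eq:weights}, all entries of the kernel in \eqref{eq:norm} with both indices in $\mathcal W$ are comparable to $w^2$, where $w=\sqrt HM_*^\omega/T$. Hence, for $b\ge0$ supported on $\mathcal W$,
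\begin{equation}\label{eq:window}
\norm b_\eta\asymp w\sum_nb_{(n)},\qquad
\lambda_0w\ge\frac{c\sqrt\eps}k,\qquad
n_1\rho_0\asymp\frac k{M_*}.
\end{equation}
By \eqref{eq:regime}, the ratio $n_1/k\asymp T_0/M_*$ exceeds any given constant when $c_0$ is small.

First, \eqref{eq:window} gives $A_q\ge c\min\{q,n_1\}\sqrt\eps/k$. Thus $\min\{q,n_1\}\le Ck<n_1$, and so $q\le Ck$.

Second, we show that $k\ge c$. This is already proved if $q\ge1$, so let $q=0$. On $\mathcal W$ we have $u/w_{(n)}\le C'k\lambda_0$ for a constant $C'$. We may assume that $C'k\le1$. Then all steps of the window belong to $\mathcal A_u$, and Lemma~\ref{lem:bernoulli} gives
\[
n_1\rho_0(C'k)^{-p}\le2\delta\le2/M_* .
\]
By \eqref{eq:window}, $k^{1-p}\le C$, as required.

Third, let $k'=\lceil C_5k\rceil\le n_1$ for a large constant $C_5$. In Proposition~\ref{prop:spike}, take $y=\lambda_0$ and $\varrho=\rho_0$ on $\mathcal W$, and zero elsewhere. If at least $k'$ of the variables $J_{(n)}$ equal one, then
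\[
\norm{yJ}_\eta\ge u':=ck'\lambda_0w\ge cC_5\sqrt\eps .
\]
Also, $\norm{y\varrho}_\eta\le Ck\lambda_0w\le u'/50$ for large $C_5$. If the event above had probability greater than $\delta$, the proposition would give $\Err>\eps$ for large $C_5$ and small $c_0$. Its probability is therefore at most $\delta$.

On the other hand, $\mathcal W$ contains $k'$ disjoint groups of $\lfloor n_1/k'\rfloor$ indices. Since $k'\asymp k$, \eqref{eq:window} shows that each group contains a success with probability at least $c/M_*$. Hence $(c/M_*)^{k'}\le\delta$, which gives $\ell\le Ck\log M_*$. Together with $q\le Ck$, this proves $k\ge cj$.\hfill$\square$

\section{Proofs of the lower bounds}\label{app:lower}
\subsection{A common quadratic instance}
For $k\ge0$, let
\[
I_k=\{t\le T:\ 4^{-k-1}S_1<S_t\le4^{-k}S_1\},\qquad\mu_k=\frac{4^k}{2S_1}.
\]
We keep only the nonempty blocks, and use one coordinate for each of them, with unit vector $\mathbf e_k$. For $t\in I_k$ we have $1/8<\mu_kS_t\le1/2$. Let $\norm x_\mu^2=\sum_k\mu_k(x^{(k)})^2$.

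In the smooth setting, take $f(x)=\norm x_\mu^2/2$. This is allowed because $\mu_k\le L/2$. In the composite setting, take $f=0$ and $r(x)=\norm x_\mu^2/2$. Start at $x_1=x^\star=0$.

For a nonnegative $b\in\R^T$, let $\widehat b$ be the vector with coordinates $\sum_{t\in I_k}\eta_tb_t$. Then
\begin{equation}\label{eq:blocks}
\norm{\widehat b}_\mu\le\norm b_\eta\le5\norm{\widehat b}_\mu .
\end{equation}
For the first inequality, keep only the pairs in \eqref{eq:norm} that lie in the same block. For the second, note that $1/\max\{S_i,S_j\}\le8\cdot2^{-|k-l|}\sqrt{\mu_k\mu_l}$ for $i\in I_k$ and $j\in I_l$. The symmetric matrix $(2^{-|k-l|})$ has row sums at most $3$, so $\norm b_\eta^2\le24\norm{\widehat b}_\mu^2$.

\begin{lemma}\label{lem:push}
Suppose that $\widetilde g_t=h_t-\zeta_t\mathbf e_k$ for $t\in I_k$, where $\zeta_t\le\lambda_t/2$. Put
\[
\zeta_t^+=\max\{\zeta_t,0\},\qquad
\zeta_t^-=\min\{\max\{-\zeta_t,0\},2\lambda_t\}.
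\]
If $0<v\le\sqrt\Lambda$, $\norm{\zeta^+}_\eta\ge v$ and $\norm{\zeta^-}_\eta\le v/40$, then $F(x_{T+1})-F^\star\ge v^2/400$.
\end{lemma}
\begin{proof}
Let $\tau_t\in(0,1]$ be the factor by which $\widetilde g_t$ is clipped. Step $j$ multiplies coordinate $k$ by $1-\tau_j\eta_j\mu_k$ in the smooth setting, and by $(1+\eta_j\mu_k)^{-1}$ in the composite setting. For $t\in I_k$, any product of these factors over steps $j\ge t$ lies in $[1-\mu_kS_t,1]$. Hence
\begin{equation}\label{eq:unroll}
x_s^{(k)}=\sum_{t\in I_k,\ t<s}\alpha_{t,s}\,\eta_t\tau_t\zeta_t,\qquad\alpha_{t,s}\in[1/2,1].
\end{equation}

We first show by induction that $\tau_t\zeta_t\ge-\zeta_t^-$. Only the case $\zeta_t<-2\lambda_t$ needs an argument. Let $t\in I_k$. In the smooth setting, the induction hypothesis, \eqref{eq:unroll} and \eqref{eq:blocks} give $\sqrt{\mu_k}\,x_t^{(k)}\ge-\sqrt\Lambda$. Thus $h_t^{(k)}=\mu_kx_t^{(k)}\ge-\lambda_t$. In the composite setting, $h_t=0$. In both cases, $\norm{\widetilde g_t}\ge|\zeta_t|-\lambda_t\ge|\zeta_t|/2$, so $\tau_t|\zeta_t|\le2\lambda_t$.

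Put $P_t=\tau_t\zeta_t^+$. Separating the positive and negative terms in \eqref{eq:unroll} gives
\begin{equation}\label{eq:twosided}
\norm{x_s}_\mu\le\norm{\widehat P}_\mu+\frac v{40}\quad\text{for all }s,\qquad
\norm{x_{T+1}}_\mu\ge\frac12\norm{\widehat P}_\mu-\frac v{40}.
\end{equation}
If $\norm{h_t}\le\lambda_t/2$ for all $t$, then no step with $\zeta_t>0$ is clipped. In that case $P=\zeta^+$, and $\norm{\widehat P}_\mu\ge v/5$ by \eqref{eq:blocks}. Otherwise we are in the smooth setting, and some $t$ satisfies
\[
\norm{x_t}_\mu^2\ge2\norm{h_t}^2/L>\Lambda/2\ge v^2/2 .
\]
The first inequality in \eqref{eq:twosided} again gives $\norm{\widehat P}_\mu\ge v/5$. The second inequality now yields $\norm{x_{T+1}}_\mu\ge3v/40$, which proves the lemma.
\end{proof}

In the stochastic constructions below, there is no corruption and the $\zeta_t$ are independent and centered. Assumption~\ref{ass:noise} then reduces to $\E|\zeta_t|^p\le\sigma^p$. We use that $\E|J-\varrho|^p\le2\varrho$ for $J\sim\operatorname{Bernoulli}(\varrho)$.

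\subsection{Proof of Proposition~\ref{prop:det}}
For the first bound, start the common instance at $R\mathbf e_0$ and use exact gradients. As in \eqref{eq:unroll}, $x_{T+1}^{(0)}\ge R/2$. The error is at least $\mu_0R^2/8=R^2/(16S_1)$.

For the second bound, let $q\ge1$ and let $\mathcal K$ attain the maximum in $A_q$. The clean gradients are exact, and the adversary sets $\zeta_t=\lambda_t/2$ for $t\in\mathcal K$. Apply Lemma~\ref{lem:push} with $v=\min\{A_q/2,\sqrt\Lambda\}$.

For the third bound, we use a fresh coordinate at each step, as \citet{harvey2019} do. On $\R^T$, let $x_1=x^\star=0$ and
\[
f(x)=G\max\{0,-x^{(1)},\ldots,-x^{(T)}\},\qquad
r(x)=\sum_{t=1}^T\frac{(x^{(t)})^2}{4S_t}.
\]
At step $t$, the oracle returns $-G\mathbf e_t$, which is not clipped. By induction, $x_t\ge0$ and $x_t^{(j)}=0$ for $j\ge t$, so this vector is a subgradient of $f$ at $x_t$. Finally,
\[
x_{T+1}^{(t)}=G\eta_t\prod_{j=t}^T\Bigl(1+\frac{\eta_j}{2S_t}\Bigr)^{-1}\ge\frac{G\eta_t}2,
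\]
and hence $F(x_{T+1})-F^\star\ge G^2\sum_tw_t^2/16$.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:spike}}
Let $s=\min\{1,\sqrt\Lambda/u\}$ and $\zeta_t=sy_t(J_t-\varrho_t)/2$. Then $\zeta_t\le\lambda_t/2$ and $\E|\zeta_t|^p\le2^{1-p}\varrho_ty_t^p\le\sigma^p$. On the event $\norm{yJ}_\eta\ge u$,
\[
\norm{\zeta^+}_\eta\ge\frac s2\bigl(\norm{yJ}_\eta-\norm{y\varrho}_\eta\bigr)\ge\frac{2su}5,\qquad
\norm{\zeta^-}_\eta\le\frac s2\norm{y\varrho}_\eta\le\frac{su}{100}.
\]
This event has probability greater than $\delta$. Apply Lemma~\ref{lem:push} with $v=2su/5$.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:bias}}
Let $K=5000$, and set
\[
\varrho_t=\frac{\min\{1,\sqrt\Lambda/B\}}{2K^2}\Bigl(\frac\sigma{\lambda_t}\Bigr)^p,\qquad
\beta=\norm{\lambda\varrho}_\eta=\frac{\min\{B,\sqrt\Lambda\}}{2K^2}.
\]
Let $J_t\sim\operatorname{Bernoulli}(\varrho_t)$ be independent. If $\Prob\{\norm{\lambda J}_\eta\ge50\beta\}\ge1/2$, apply Proposition~\ref{prop:spike} with $y=\lambda$ and $u=50\beta$.

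Otherwise, take $\zeta_t=K\lambda_t(\varrho_t-J_t)$. Then $\E|\zeta_t|^p\le2\varrho_tK^p\lambda_t^p\le\sigma^p$, and $\zeta_t\le\lambda_t/2$ because $\lambda_t\ge\sigma$. Entrywise, $\zeta^++\lambda J\ge K\lambda\varrho$ and $\zeta^-\le2\lambda J$. With probability greater than $1/2$, we therefore have
\[
\norm{\zeta^+}_\eta\ge(K-50)\beta,\qquad\norm{\zeta^-}_\eta\le100\beta .
\]
Apply Lemma~\ref{lem:push} with $v=4000\beta\le\sqrt\Lambda$.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:level}}
Use the notation \eqref{eq:bernoulli}. Let $\mathcal A_u=\{t:w_t\lambda_t\ge u\}$ and $\Sigma=\sum_{t\in\mathcal A_u}\rho_t$. The triangle inequality gives $\norm{\bar\lambda\rho}_\eta\le B+u\Sigma$.

If $B\ge u/100$, apply Proposition~\ref{prop:bias}. If $B<u/100$ and $\Sigma\le1/100$, apply Proposition~\ref{prop:spike} with $y=\bar\lambda$ and $\varrho=\rho$.

It remains to treat $\Sigma>1/100$. For $t\in\mathcal A_u$, put $\varrho_t=\rho_t/(2\Sigma)\le50\rho_t$. Let $\zeta_t$ equal $\pm\bar\lambda_t/50$ with probability $\varrho_t/2$ each, and zero otherwise. Set $\zeta_t=0$ outside $\mathcal A_u$. Then $\E|\zeta_t|^p\le50^{1-p}\rho_t\bar\lambda_t^p\le\sigma^p$.

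The $\varrho_t$ are positive and sum to $1/2$. Hence the probability that exactly one $\zeta_t$ is nonzero, and that it is positive, equals
\[
\sum_{t\in\mathcal A_u}\frac{\varrho_t}2\prod_{j\in\mathcal A_u\setminus\{t\}}(1-\varrho_j)
>\frac14\cdot\frac12\ge\delta .
\]
On this event, $\norm{\zeta^+}_\eta=u/50$ and $\zeta^-=0$. Lemma~\ref{lem:push} with $v=\min\{u/50,\sqrt\Lambda\}$ completes the proof.\hfill$\square$

\end{document}
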